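# WARM-STARTED TRUNCATED $L_{1-2}$ MINIMIZATION COMPLETES WELL-CONDITIONED RANDOM MATRICES OF PROPORTIONAL RANK AT THE DEGREES-OF-FREEDOM LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m\times n$ matrix of rank $r$ has $r(m+n-r)$ degrees of freedom. We prove that if the number of uniformly sampled entries exceeds this count by any fixed factor, then the matrix can be completed exactly with probability tending to one. We assume that $r$, $m$ and $n$ are of the same order, that $r$ is known, that the singular vectors are uniformly random, and that the nonzero singular values lie between two positive constants. The algorithm performs a bounded number of spectral denoising steps. It then solves $O(\log n)$ semidefinite programs, which are difference of convex functions steps for the truncated $l_{1-2}$ model in a spectral-norm ball. Recovery is stable under small perturbations. For products of Gaussian factors in this regime the threshold is sharp.

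**Key words.** matrix completion, truncated $l_{1-2}$ minimization, degrees of freedom, message passing, phase transition.

**AMS subject classifications.** 15A83, 60B20, 90C26, 94A12

## 1. Introduction

Matrix completion asks for a rank-$r$ matrix $M\in\mathbb R^{m\times n}$, $m\le n$, given its entries on a set $\Omega$. The ideal formulation is

$$\min_X\ \operatorname{rank}(X)\quad\text{subject to}\quad \mathcal P_\Omega X=\mathcal P_\Omega M. \tag{1.1}$$

The difficulty of an instance is measured by the degree of freedom ratio

$$\mathrm{FR}:=r(m+n-r)/|\Omega|.$$

When $\mathrm{FR}>1$ there are fewer equations than unknowns. We ask how close to $\mathrm{FR}=1$ an efficient method can operate.

The theory of nuclear norm completion began with [7, 8]. It has recently reached $O(nr\log n)$ samples for incoherent matrices [12, 27]; see [15, 6] for nonconvex methods. These bounds require FR to tend to zero, and they give no information when $r$ is proportional to $n$. The nuclear norm also loses a constant factor. Even with Gaussian measurements, its transition for square matrices of small relative rank lies near $\mathrm{FR}=1/3$ [10, 22].

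Nonconvex methods do much better in experiments [23, 16]. Ma, Lou and Huang [19] combined the truncated nuclear norm [13] with the $l_{1-2}$ metric to obtain

$$\|X\|_{t,*-F}:=\sum_{i>t}\sigma_i(X)-\Big(\sum_{i>t}\sigma_i(X)^2\Big)^{1/2}, \tag{1.2}$$

which they minimized by the difference of convex functions algorithm (DCA). Their Test 6 observes half the entries of a $100\times100$ product of Gaussian factors. It reports almost perfect recovery up to rank 28, where $\mathrm{FR}\approx0.96$. Their recovery theorems assume a restricted isometry property, which $\mathcal P_\Omega$ lacks as soon as one entry is missing.

The closest theoretical work concerns message passing. Statistical physics calculations predict recovery down to the parameter count [14, 11]. Romanov and Gavish [22] gave strong numerical evidence that singular value shrinkage approaches this count for Gaussian measurements, and conjectured that the count is attainable. Rigorous state evolution for spectral denoisers is available for Gaussian measurements [2], but it does not cover sampled entries.

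We prove exact completion for every fixed $\mathrm{FR}<1$, for well-conditioned random matrices of proportional rank. This includes the model of Test 6 in large dimensions. To our knowledge, no efficient completion method was previously proved to reach this limit. The proof has three parts.

1. A deterministic inequality controls an adaptive spectral denoiser by the truncated Frobenius norm, the second term of (1.2). As a result, the denoiser does as well as an oracle that knows the tangent space at $M$.
2. This denoiser can be applied repeatedly to the *same* sampled entries, and the error contracts whenever $\mathrm{FR}<1$.
3. Sampling is stably injective on the tangent space for every fixed $\mathrm{FR}<1$. The DCA for (1.2), confined to a small spectral-norm ball, then terminates at $M$.

Section 2 fixes notation and works through a toy example. Section 3 states the denoising inequalities and the recovery theorem. Section 4 gives the algorithm and its convergence properties, and Section 5 concludes. The proofs are in the appendices.

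## 2. Notation and toy example

### 2.1. Notation

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\circ$ for the entrywise product. The projection $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Positions are denoted by $e=(i,j)$ or $f$, and $1_e$ is the matrix unit at $e$. An operator $\mathcal K$ on $\mathbb R^{m\times n}$ has entries $\mathcal K_{ef}:=\langle 1_e,\mathcal K1_f\rangle$. Its norm $\|\mathcal K\|$ is induced by $\|\cdot\|_F$.

Fix $\varepsilon\in(0,1)$. The dimensions always satisfy

$$\varepsilon n\le r\le m\le n,\qquad \delta:=\frac{r(m+n-r)}{mn}\le1-\varepsilon. \tag{2.1}$$

Since $1-\delta=(1-r/m)(1-r/n)$, we have $\varepsilon\le r/m\le\delta$. Set

$$\Theta(Y):=\frac1m\sum_{i>r}\sigma_i(Y)^2 .$$

For an economy SVD $M=U\Sigma V^T$, let $\mathcal P_\perp H:=(I-UU^T)H(I-VV^T)$. Then $\mathcal P_T:=\mathcal I-\mathcal P_\perp$ projects onto the tangent space $T$, which has dimension $\delta mn$.

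Constants $C$ may depend on $\varepsilon$ and other fixed parameters, but not on the dimensions. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly over the instances considered.

### 2.2. A toy example

The following calculation is heuristic and serves only as motivation. Suppose that each entry is observed with probability $p$. Let $X$ be an estimate independent of $\Omega$, with error $v=\|X-M\|_F^2/m$. Then

$$Y=X+p^{-1}\mathcal P_\Omega(M-X)$$

equals $M$ plus centered noise of squared size $s^2=v(1-p)/p$, in the same normalization.

An oracle that knows $T$ can form $X'=Y-\mathcal P_\perp Y/(1-\delta)$. The subtracted operator has mean diagonal entry one. Hence $X'_e$ hardly depends on whether $e$ was observed, and one may hope to reuse $\Omega$. The new error is

$$v'=\frac{\delta}{1-\delta}\,s^2=\frac{\delta(1-p)}{p(1-\delta)}\,v. \tag{2.2}$$

This is a contraction exactly when $p>\delta$, that is, when $\mathrm{FR}<1$. We will attain (2.2), up to an arbitrarily small additive error, without knowing $T$.

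## 3. Theory of completion at the limit

### 3.1. Preliminary results

For $\gamma>0$ and $Y\in\mathbb R^{m\times n}$, define

$$A_\gamma:=\gamma(YY^T+\gamma^2I)^{-1},\quad B_\gamma:=\gamma(Y^TY+\gamma^2I)^{-1},\quad G_\gamma:=Y(Y^TY+\gamma^2I)^{-1}.$$

The derivative of $Y\mapsto G_\gamma$ is

$$\mathcal J_\gamma H=A_\gamma HB_\gamma-G_\gamma H^TG_\gamma. \tag{3.1}$$

Up to $O(1/n)$, its mean diagonal entry is $d_\gamma(Y):=\operatorname{tr}A_\gamma\operatorname{tr}B_\gamma/(mn)$.

Given an integer $L$, let $\gamma,\gamma'$ range over $1,\dots,L$. Put $d=(d_\gamma)$ and $Q_{\gamma\gamma'}(Y):=\langle G_\gamma,G_{\gamma'}\rangle/m$, and define

$$\Lambda(Q,d):=\min\{c^TQc+\|c\|_2^2/L:\ c^Td=1\}. \tag{3.2}$$

The minimizer is $c(Q,d)=\Lambda(Q,d)\,(Q+I/L)^{-1}d$. Our denoiser is

$$\mathcal D(Y):=Y-\sum_{\gamma=1}^Lc_\gamma\big(Q(Y),d(Y)\big)\,G_\gamma(Y). \tag{3.3}$$

It costs one SVD and needs neither the rank nor the noise level.

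**Lemma 3.1.** *For all $K,\zeta>0$ there is $L=L(\varepsilon,K,\zeta)$ such that, under (2.1), every $Y$ with $\|Y\|_F^2\le Km$ satisfies*

$$\Lambda\big(Q(Y),d(Y)\big)\le\frac{\Theta(Y)}{(1-\delta)^2}+\zeta .$$

**Lemma 3.2.** *If $\operatorname{rank}M\le r$ and $\Gamma$ has independent $N(0,1/n)$ entries, then $\mathbb E\,\Theta(M+s\Gamma)\le(1-\delta)s^2$ for every $s\ge0$.*

Both lemmas are proved in Appendix A.

*Remark 3.1.* At noise level $s$, the error of $\mathcal D$ will be at most about $\Lambda-s^2$. The two lemmas bound this by $s^2\delta/(1-\delta)+\zeta$, which is the oracle value in (2.2) plus $\zeta$.

*Remark 3.2.* Divergence-free denoising comes from orthogonal AMP [18] and was applied to rank minimization in [26]. Optimizing a linear combination of denoisers follows [3]. The proof of Lemma 3.1 builds on Voiculescu's free Fisher information and Cramér–Rao inequality [25], and on a smoothing argument of Belinschi and Bercovici presented in [21, Chapter 8]. The additional step is to apply the Cramér–Rao argument to the truncated spectrum alone.

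### 3.2. Exact and stable recovery

We use the random orthogonal model of [7].

**Definition 3.3.** *An instance is $\varepsilon$-admissible if the following hold:*

(a) *$\varepsilon n\le r\le m\le n$.*

(b) *$M=U\Sigma V^T$, where $U$ and $V$ are independent, uniformly distributed orthonormal $r$-frames, and $\Sigma$ is any fixed diagonal matrix with diagonal entries in $[\varepsilon,1]$.*

(c) *$\Omega$ is independent of $M$ and uniform among the sets of a given size, with $\mathrm{FR}\le1-\varepsilon$.*

These conditions imply (2.1).

**Theorem 3.4.** *For every $\varepsilon\in(0,1)$ there are constants $\tau_0,C_1>0$ and parameters $L,N,\eta$, depending only on $\varepsilon$, such that the following holds with high probability on $\varepsilon$-admissible instances. For every $\tau\in[0,\tau_0]$ and all data $\tilde M$ with $\|\mathcal P_\Omega(\tilde M-M)\|_F\le\tau$, the output $X$ of Algorithm 1 satisfies*

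$$\|X-M\|_F\le C_1\tau .$$

*In particular, $X=M$ when $\tau=0$. The algorithm uses $N$ evaluations of $\mathcal D$ and $\lceil\log_2n\rceil$ semidefinite programs.*

**Corollary 3.5.** *Let $\varepsilon n\le r\le m\le n$ and $M=X_LX_R/(5n)$, where $X_L\in\mathbb R^{m\times r}$ and $X_R\in\mathbb R^{r\times n}$ are independent standard Gaussian matrices. Let $\Omega$ be an independent uniform set of a given size.*

(a) *If $\mathrm{FR}\le1-\varepsilon$, then Algorithm 1, with parameters depending only on $\varepsilon$, recovers $M$ exactly with high probability.*

(b) *If $\mathrm{FR}>1$, then every measurable decoder recovers $M$ with probability zero.*

The proofs are completed in Appendix C.

*Remark 3.3.* The algorithm is given $r$ but not $\Sigma$. The perturbation may be adversarial, and $C_1$ does not grow with the dimensions.

*Remark 3.4.* The result is asymptotic, and $L$ comes from a compactness argument. It does not analyze the zero initialization and adaptive choice of $t$ used in [19].

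## 4. Numerical algorithm

### 4.1. Warm start

Put $p':=\varepsilon^2/3$ and $p:=\delta+p'$. Then $\varepsilon\le p\le1-\varepsilon/2$ and

$$|\Omega|/(mn)\ge\delta+\varepsilon^2=p+2p'.$$

Draw two independent auxiliary sets, which include each position independently with probabilities $p$ and $p'$. With high probability their union has at most $|\Omega|$ elements. In that case, choose a uniformly random permutation of the positions among those that map the union into $\Omega$. Call the images $\Omega_1$ and $\Omega_2$.

Because $\Omega$ is uniform, this permutation is uniform given the auxiliary sets. Up to an event of probability $o(1)$, we may therefore treat $\Omega_1,\Omega_2\subseteq\Omega$ as independent Bernoulli sets that are independent of $M$.

Starting from $X_0=0$, compute

$$X_\ell=\mathcal D\big(X_{\ell-1}+p^{-1}\mathcal P_{\Omega_1}(\tilde M-X_{\ell-1})\big),\qquad \ell=1,\dots,N, \tag{4.1}$$

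$$X^0=X_N+(p')^{-1}\mathcal P_{\Omega_2}(\tilde M-X_N). \tag{4.2}$$

**Theorem 4.1.** *For every $\eta>0$ there are $L,N$ and $\tau_0>0$, depending only on $\varepsilon$ and $\eta$, with the following property. With high probability on $\varepsilon$-admissible instances, $\|X^0-M\|_2\le\eta/2$ for all $\tilde M$ with $\|\mathcal P_\Omega(\tilde M-M)\|_F\le\tau_0$.*

The proof is in Appendix B.

### 4.2. Difference of convex functions algorithm

Take $t=r-1$, the critical value of [19], at which (1.2) vanishes exactly on the matrices of rank at most $r$. We minimize (1.2) over the convex set

$$\mathcal C:=\{X:\ \|\mathcal P_\Omega(X-\tilde M)\|_F\le\tau,\ \ \|X-X^0\|_2\le\eta\}.$$

As shown in [19], (1.2) is the nuclear norm minus another norm. At $X=\sum_i\sigma_iu_iv_i^T$ with $\sigma_r>0$, the subtracted norm has the subgradient

$$S(X):=\sum_{i<r}u_iv_i^T+\Big(\sum_{i\ge r}\sigma_i^2\Big)^{-1/2}\sum_{i\ge r}\sigma_iu_iv_i^T .$$

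The DCA step is the semidefinite program

$$\min_{X\in\mathcal C}\ \|X\|_*-\langle S(X^k),X\rangle. \tag{4.3}$$

Let $X^{k+1}$ be any point of $\mathcal C$ whose objective value is within $\tau$ of the minimum.

**Theorem 4.2.** *There is $\alpha=\alpha(\varepsilon)\in(0,1]$ such that, with high probability on $\varepsilon$-admissible instances,*

$$\|\mathcal P_\Omega H\|_F\ge\alpha\|H\|_F\qquad\text{for all }H\in T. \tag{4.4}$$

**Theorem 4.3.** *Let $M$ have rank $r$, with $\sigma_r(M)\ge\varepsilon$, and let (4.4) hold. Put $\eta=\varepsilon\alpha^2/512$. If $M\in\mathcal C$, then $\|X^k-M\|_F\le8\tau/\alpha$ for all $k\ge\log_2n$.*

These two theorems are proved in Appendix C.

### 4.3. Implementation details

**Algorithm 1.**

*Input:* $\Omega$, $\mathcal P_\Omega\tilde M$, $r$, $\tau$, $\varepsilon$, $L$, $N$, $\eta$.

1. Draw $\Omega_1$ and $\Omega_2$ as in Section 4.1.
2. Compute $X^0$ by (4.1) and (4.2).
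3. Perform $\lceil\log_2n\rceil$ steps of (4.3) and output the last iterate.

With exact data and a target accuracy, one may run the algorithm with a small $\tau>0$. With high probability, $\mathcal C$ then contains a Frobenius ball of radius $\min(\tau,\eta/2)$ around $M$. The ellipsoid method therefore solves each subproblem to the required accuracy in a number of operations polynomial in $n$ and $\log(1/\tau)$.

## 5. Conclusions

For well-conditioned random matrices of proportional rank, warm-started truncated $l_{1-2}$ minimization succeeds at every fixed $\mathrm{FR}<1$. For Gaussian factors in this regime, the computational and information-theoretic thresholds of exact completion therefore coincide. Our proof does not cover $r=o(n)$, unbounded condition numbers, or deterministic singular vectors.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* **Step 1: reduction to measures.** Let $\mu$ be a symmetric probability measure on $\mathbb R$ with $\int x^2d\mu\le K$. Let $\beta\in[\varepsilon,1]$ and $a\in[\varepsilon,1-\varepsilon]$. Define

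$$g_\gamma(x)=\frac{x}{x^2+\gamma^2},\qquad u(\gamma)=\int\frac{\gamma\,d\mu}{x^2+\gamma^2},$$

$$d_\gamma=\beta u(\gamma)^2+(1-\beta)\frac{u(\gamma)}\gamma,\qquad Q_{\gamma\gamma'}=\int g_\gamma g_{\gamma'}\,d\mu.$$

Let $\Lambda_L$ be the corresponding value of (3.2). Let $\Theta$ be the integral over $[0,a]$ of the quantile function of $x^2$.

If $\mu$ is uniform on the numbers $\pm\sigma_i(Y)$, $\beta=m/n$ and $a=1-r/m$, these quantities agree with their matrix versions. In that case $\beta a^2+(1-\beta)a=1-\delta$.

The triples $(\mu,\beta,a)$ form a compact set under weak convergence. Both $\Lambda_L$ and $\Theta$ are continuous on it, the latter because $a\le1-\varepsilon$. Moreover, $\Lambda_L$ decreases with $L$. By Dini's theorem, it suffices to prove for each triple that

$$\Lambda_\infty:=\lim_{L\to\infty}\Lambda_L\le\frac{\Theta}{(\beta a^2+(1-\beta)a)^2}. \tag{A.1}$$

We may assume $\Lambda_\infty>0$. When $\beta=1$, all terms below that carry a factor $1-\beta$ are omitted.

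**Step 2: a representing function.** Every finite combination satisfies

$$\Big|\sum c_\gamma d_\gamma\Big|\le\Lambda_\infty^{-1/2}\Big\|\sum c_\gamma g_\gamma\Big\|_{L^2(\mu)}.$$

So there is an odd $\xi\in L^2(\mu)$ with $\|\xi\|^2\le1/\Lambda_\infty$ and $\int\xi g_\gamma\,d\mu=d_\gamma$ for $\gamma=1,2,\dots$. Put $w(z)=\int(x-z)^{-1}d\mu$, so that $w(i\gamma)=iu(\gamma)$. Then

$$\int\frac{\xi(x)}{x-z}\,d\mu=-\beta w(z)^2+(1-\beta)\frac{w(z)}z \tag{A.2}$$

at $z=i,2i,\dots$. Both sides are bounded and analytic on $\operatorname{Im}z>1/2$, and these points violate the Blaschke condition. Hence (A.2) holds on the whole upper half-plane.

Taking $z=i\gamma$ for any $\gamma>0$ gives

$$(1-\beta)\frac{u(\gamma)}\gamma\le\|\xi\|\,\|g_\gamma\|\le\|\xi\|\Big(\frac{u(\gamma)}{\gamma}\Big)^{1/2}.$$

If $\beta<1$, it follows that $1/x\in L^2(\mu)$ and $u(\gamma)=O(\gamma)$. By symmetry, we then have $w(z)/z=\int x^{-1}(x-z)^{-1}d\mu$. We can therefore write

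$$\xi=\beta\xi_0+\frac{1-\beta}x,\qquad \int\frac{\xi_0(x)}{x-z}\,d\mu=-w(z)^2. \tag{A.3}$$

The two summands of $\xi$ are orthogonal, because for $\beta<1$

$$\int\frac{\xi_0}{x}\,d\mu=\lim_{\gamma\to0}\int\xi_0g_\gamma\,d\mu=\lim_{\gamma\to0}u(\gamma)^2=0.$$

**Step 3: a monotone lower bound.** Take imaginary parts in (A.3) at $z=s+iy$. The Cauchy–Schwarz inequality gives

$$4(\operatorname{Re}w)^2\operatorname{Im}w\le\int\frac{y\,\xi_0(x)^2}{(x-s)^2+y^2}\,d\mu(x).$$

By contour integration, $\int w(s+iy)^3ds=0$, and so

$$3\int(\operatorname{Re}w)^2\operatorname{Im}w\,ds=\int(\operatorname{Im}w)^3ds. \tag{A.4}$$

Thus $\frac43\int(\operatorname{Im}w)^3ds\le\pi\|\xi_0\|^2$ for every $y>0$. The function $\operatorname{Im}w/\pi$ is the Poisson smoothing of $\mu$. Letting $y\to0$, we find that $\mu$ has a density $\rho\in L^3$ and that

$$\frac1{\Lambda_\infty}\ge\Phi(\rho):=\frac{4\pi^2\beta^2}3\int\rho^3\,dx+(1-\beta)^2\int\frac{\rho}{x^2}\,dx. \tag{A.5}$$

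**Step 4: truncation.** Let $\rho_0$ be the restriction of $\rho$ to a symmetric interval of mass $a$. Then $\int x^2\rho_0=\Theta$ and $\Phi(\rho_0)\le\Phi(\rho)$. Let

$$h(x)=\mathrm{p.v.}\int\frac{\rho_0(s)}{x-s}\,ds,$$

which belongs to $L^3$ by the theorem of M. Riesz. The boundary form of (A.4) for $\rho_0$ reads $\int h^2\rho_0=\frac{\pi^2}3\int\rho_0^3$. For smooth $\varphi$, antisymmetry of the Hilbert transform gives

$$2\int h\varphi\rho_0=\iint\frac{\varphi(x)-\varphi(s)}{x-s}\rho_0(x)\rho_0(s)\,dx\,ds .$$

For $\varphi(x)=x$ the right side is $a^2$. For $\varphi=g_\gamma$ it is $\big(\int\gamma\rho_0/(x^2+\gamma^2)\big)^2\le u(\gamma)^2$. If $\beta<1$, letting $\gamma\to0$ yields $\int h\rho_0/x=0$.

Consequently $\xi_1:=2\beta h+(1-\beta)/x$ satisfies

$$\int\xi_1^2\rho_0=\Phi(\rho_0),\qquad\int x\,\xi_1\rho_0=\beta a^2+(1-\beta)a.$$

The Cauchy–Schwarz inequality and (A.5) now give (A.1). ∎

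*Proof of Lemma 3.2.* Let $F(Y)=m\Theta(Y)$. It equals $\|Y\|_F^2-\max_P\|PY\|_F^2$, where $P$ ranges over orthogonal projections of rank $r$. The maximum is convex in $Y$. So the distributional Laplacian of $F$ is a measure whose singular part is nonpositive.

On the open set of full measure where the numbers $\lambda_i=\sigma_i(Y)^2$ are distinct, second-order perturbation of $YY^T$ gives the familiar formula [5]

$$\tfrac12\nabla^2\lambda_i=n+\sum_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.$$

Sum over $i>r$. The terms with $j>r$ cancel in pairs, and each term with $j\le r$ is at most $-1$. Hence $\frac12\nabla^2F\le(m-r)(n-r)$ as distributions. Since $F(M)=0$, the heat equation gives

$$\mathbb EF(M+s\Gamma)\le s^2(m-r)(n-r)/n=m(1-\delta)s^2 .\qquad∎$$

## Appendix B. Proof of Theorem 4.1

It suffices to argue along an arbitrary sequence of admissible instances. Let $W_e=p^{-1}\mathbf 1_{\{e\in\Omega_1\}}-1$ and $\mathcal WH=W\circ H$. Let $\Gamma$ be an independent matrix as in Lemma 3.2, and put $\omega=(U,V,\Gamma)$.

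For a function $h(\omega,W)$, let $h^e$ be its value after switching the membership of $e$ in $\Omega_1$, and put $\Delta_eh=h^e-h$. Let $h^{e+}$ and $h^{e-}$ be its values with $e$ included and excluded. Then

$$\mathbb E[W_eh]=(1-p)\,\mathbb E[h^{e+}-h^{e-}]. \tag{B.1}$$

Write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $\|\xi\|_{L^q}\le C_{q,\nu}n^\nu a_n$ for all $q\ge2$ and $\nu>0$. Such bounds can be multiplied. They are preserved by maxima over polynomially many indices, and by switching a bounded number of positions.

If $h$ is $\kappa$-Lipschitz in $\omega$ for the Frobenius norm and for every $W$, then

$$\|h-\mathbb Eh\|_{L^q}\le C_q\Big(\frac\kappa{\sqrt n}+\Big\|\Big(\sum_e|\Delta_eh|^2\Big)^{1/2}\Big\|_{L^q}\Big). \tag{B.2}$$

The second term bounds $h-\mathbb E[h\mid\omega]$, by the moment inequality of [4, Theorem 2]. The first bounds $\mathbb E[h\mid\omega]-\mathbb Eh$, by concentration for Gaussian measure and for Haar measure on $SO(m)\times SO(n)$ [20, Chapter 5]. Since $r<m$, the frames $U,V$ may be taken from these groups.

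Consider a matrix $F(\omega,W)$ whose rows, and whose columns, are indexed by $[m]$ or by $[n]$. Call $F$ *regular* if the following hold:

- It is $C$-Lipschitz in $\omega$, in Frobenius norm, for every $W$.
- It is equivariant under signed permutations of $[m]$ and of $[n]$. These act naturally on $U,V,\Gamma$, and without their signs on $W$.
- It satisfies
$$b(F)^2:=\sup_{\|H\|_F=1}\sum_e\langle H,\Delta_eF\rangle^2\prec n^{-1}.$$

Both $M$ and $\Gamma$ are regular. Note that $\|\Delta_eF\|_F\le b(F)$.

**Lemma B.1.** *Let $F$ be regular.*

(a) *If $F$ is indexed by $[m]\times[n]$, then $F_{ij}\prec n^{-1/2}$. Every squared row norm is at most $\mathbb E\|F\|_F^2/m+O_\prec(n^{-1/2})$, and so is every squared column norm.*

(b) *If both indices range over the same set, then $F_{ij}\prec n^{-1/2}$ for $i\ne j$. The means $\mathbb EF_{ii}$ are all equal, $F_{ii}-\mathbb EF_{ii}\prec n^{-1/2}$, and $\operatorname{tr}F-\mathbb E\operatorname{tr}F\prec1$.*

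(c) *Regularity is preserved by transposition, by linear combinations with bounded deterministic coefficients, and by products of matrices with bounded spectral norms. For $F$ indexed by $[m]\times[n]$ and fixed $\gamma>0$, the matrices $W\circ F$, $A_\gamma(F)$, $B_\gamma(F)$ and $G_\gamma(F)$ are regular.*

*Proof.* By (B.2), $\langle H,F-\mathbb EF\rangle\prec n^{-1/2}\|H\|_F$ for deterministic $H$. Sign changes show that the entries in (a), and the off-diagonal entries in (b), have mean zero. Permutations show that diagonal entries have equal means. This proves (b) and the first part of (a).

For a row, take $h=(1+\|F_{i\cdot}\|_2^2)^{1/2}$. As a function of the row, its gradient and Hessian have norm at most one. Hence

$$\sum_e|\Delta_eh|^2\le2b(F)^2+nb(F)^4\prec n^{-1}.$$

Apply (B.2), Jensen's inequality, and $\mathbb E\|F_{i\cdot}\|_2^2=\mathbb E\|F\|_F^2/m\prec1$. Columns are treated alike, using $m\le n$.

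In (c), equivariance and the Lipschitz property are immediate, so we check only the bound on $b$. For any matrices $C_e$ with $\|C_e\|_2\le1$,

$$\sum_e\langle H,(\Delta_eF)C_e(\Delta_eF')\rangle^2\le b(F')^2\sum_e\|(\Delta_eF)^TH\|_F^2\le(m+n)\,b(F)^2b(F')^2\|H\|_F^2. \tag{B.3}$$

The last step applies the definition of $b(F)$ to each entry of $(\Delta_eF)^TH$. This controls the quadratic term in $\Delta_e(FF')$, and the linear terms are bounded directly.

Next let

$$\hat F=\begin{bmatrix}0&F\\-F^T&0\end{bmatrix},\qquad R=(\gamma I+\hat F)^{-1}=\begin{bmatrix}A_\gamma&-G_\gamma\\G_\gamma^T&B_\gamma\end{bmatrix}.$$

Then $\|R\|_2\le1/\gamma$, and

$$\Delta_eR=-R(\Delta_e\hat F)R+R(\Delta_e\hat F)R^e(\Delta_e\hat F)R. \tag{B.4}$$

So (B.3) gives $b(R)\prec n^{-1/2}$. Finally,

$$\Delta_e(W\circ F)=W\circ\Delta_eF+(\Delta_eW_e)(F^e)_e\,1_e, \tag{B.5}$$

and (a) gives $b(W\circ F)\prec n^{-1/2}$. ∎

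Call a random operator $\mathcal K$ *flat* if $\|\mathcal K\|\le C$ always, $\max_{e,f}|\mathcal K_{ef}|\prec n^{-1/2}$, and $\max_f\|\Delta_f\mathcal K\|\prec n^{-1/2}$. By (3.1) and Lemma B.1, for every regular $Y$,

$$\mathcal J_\gamma(Y)-\mathbb E[d_\gamma(Y)]\,\mathcal I\quad\text{is flat.} \tag{B.6}$$

The next lemma is what allows the sample to be reused.

**Lemma B.2.** *If $\mathcal K_0,\dots,\mathcal K_k$ are flat and $\mathcal V=\mathcal K_0\mathcal W\mathcal K_1\mathcal W\cdots\mathcal W\mathcal K_k$, then*

$$\frac1{mn}\sum_e\mathbb E\,\mathcal V_{ee}^2\le Cn^{-c_k}\qquad\text{for some }c_k>0.$$

*Proof.* We use induction on $k$, the case $k=0$ being clear. Let $\mathcal E$ be the diagonal part of $\mathcal V$, and put $\mathcal V'=\mathcal K_1\mathcal W\cdots\mathcal W\mathcal K_k$. Cyclicity of the trace and (B.1) give

$$\mathbb E\sum_e\mathcal V_{ee}^2=\sum_f\mathbb E\big[W_f(\mathcal V'\mathcal E\mathcal K_0)_{ff}\big]\le\sum_f\mathbb E\big|\Delta_f(\mathcal V'\mathcal E\mathcal K_0)_{ff}\big|.$$

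Expand $\Delta_f$ as a telescoping sum, leaving unswitched the factors to the left of the differenced one. There are three kinds of terms.

1. If a factor $\mathcal K_j$ is differenced, the term is $O_\prec(n^{-1/2})$.
2. If a factor $\mathcal W$ is differenced, then $\Delta_f\mathcal W$ is $\pm1/p$ times the projection onto $1_f$. The term is at most $C|(\mathcal K_1\mathcal W\cdots\mathcal W\mathcal K_j)_{ff}|$ for some $1\le j<k$. By induction, its expected average over $f$ is polynomially small.
3. Suppose $\mathcal E$ is differenced. The operator $\Delta_f\mathcal V$ is a sum of an operator of norm $O_\prec(n^{-1/2})$ and $k$ rank-one operators $x\otimes y$ with $\|x\|_F,\|y\|_F\le C$. The first contributes $O_\prec(n^{-1/2})$. Each of the others contributes at most
$$\sum_e|\mathcal V'_{fe}\,x_ey_e\,(\mathcal K_0^f)_{ef}|\le C\max_e|(\mathcal K_0^f)_{ef}|\prec n^{-1/2}.$$

Averaging over $f$ completes the induction. ∎

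We first analyze (4.1) with exact data and deterministic coefficients. Fix $L$ and $N$. Starting from $E_0=M$, define

$$Z_\ell=W\circ E_{\ell-1},\qquad Y_\ell=M+Z_\ell,\qquad E_\ell=\sum_{\gamma=1}^L\bar c_{\ell\gamma}G_\gamma(Y_\ell)-Z_\ell, \tag{B.7}$$

where $\bar c_\ell=c(\mathbb EQ(Y_\ell),\mathbb Ed(Y_\ell))$. Here $E_\ell$ plays the role of $M-X_\ell$.

If $\|Y\|_F\le C\sqrt n$, then Jensen's inequality bounds $d_\gamma(Y)$ away from zero. By induction, the coefficients $\bar c_\ell$ are bounded, and all matrices in (B.7) are regular with Frobenius norm at most $C\sqrt n$. Since $\bar c_\ell^{\,T}\mathbb Ed(Y_\ell)=1$, (B.6) shows that

$$\mathcal K_\ell:=\sum_\gamma\bar c_{\ell\gamma}\mathcal J_\gamma(Y_\ell)-\mathcal I$$

is flat. Put

$$v_\ell=\mathbb E\|E_\ell\|_F^2/m,\qquad s_\ell^2=v_{\ell-1}(1-p)/p.$$

For $0\le\lambda\le1$, let $Y_\ell^\lambda=M+\sqrt\lambda\,Z_\ell+\sqrt{1-\lambda}\,s_\ell\Gamma$, which is also regular.

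**Lemma B.3.** *For each $\ell\le N$ and each fixed $\gamma>0$, uniformly in $\lambda$,*

$$\frac1m\mathbb E\|Z_\ell\|_F^2=s_\ell^2+o(1),\qquad\frac1m\mathbb E\langle Z_\ell,G_\gamma(Y_\ell^\lambda)\rangle=\sqrt\lambda\,s_\ell^2\,\mathbb Ed_\gamma(Y_\ell^\lambda)+o(1). \tag{B.8}$$

*Moreover, for every $\nu>0$, we have $\Theta(Y_\ell)\le(1-\delta)s_\ell^2+\nu$ with high probability.*

*Proof.* Call a family $(\xi_e)$ *negligible* if $(mn)^{-1}\sum_e\mathbb E\xi_e^2\le Cn^{-1-c}$ for some $c>0$. If $(\xi_e)$ is negligible and $\xi'_e\prec n^{-1/2}$, then $m^{-1}\sum_e\mathbb E|\xi_e\xi_e'|=o(1)$.

Put $a_{\ell e}=(\Delta_eW_e)(E_{\ell-1}^e)_e$, so that $a_{\ell e}\prec n^{-1/2}$. By (B.4) and (B.5),

$$\Delta_eZ_\ell=a_{\ell e}1_e+\mathcal W\Delta_eE_{\ell-1},\qquad\Delta_eE_\ell=\mathcal K_\ell\Delta_eZ_\ell+O_\prec(n^{-1}),$$

where the error is measured in Frobenius norm. Since $\Delta_eE_0=0$, iterating gives

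$$\Delta_eZ_\ell=a_{\ell e}1_e+\sum_{j<\ell}a_{je}\,\mathcal W\mathcal K_{\ell-1}\cdots\mathcal W\mathcal K_j1_e+O_\prec(n^{-1}).$$

The diagonal entries of the products in Lemma B.2 are bounded, so that lemma and Hölder's inequality show that $(\mathcal K\Delta_eZ_\ell)_e$ is negligible for every flat $\mathcal K$. In particular, $(\Delta_eE_j)_e$ is negligible for every $j$, and so is $(\Delta_eZ_\ell)_e-a_{\ell e}$.

Write $E=E_{\ell-1}$, $G=G_\gamma(Y_\ell^\lambda)$ and $\bar d=\mathbb Ed_\gamma(Y_\ell^\lambda)$. In the sums in (B.8), we may replace $E_e$ by $E_e^{e-}$ at a cost of $o(1)$. The latter is independent of $W_e$, and $\mathbb EW_e^2=(1-p)/p$. This proves the first identity.

For the second, (B.4), (B.6) and the preceding estimates show that

$$G_e^{e+}-G_e^{e-}-\sqrt\lambda\,\bar d\,E_e/p$$

is negligible. By (B.1),

$$\frac1m\sum_e\mathbb E[W_eE_e^{e-}G_e]=\frac{1-p}m\sum_e\mathbb E\big[E_e^{e-}(G_e^{e+}-G_e^{e-})\big]=\sqrt\lambda\,s_\ell^2\,\bar d+o(1).$$

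It remains to bound $\Theta(Y_\ell)$. Gaussian integration by parts and (3.1) give

$$\frac1m\mathbb E\langle\Gamma,G\rangle=\sqrt{1-\lambda}\,s_\ell\big(\bar d+O(1/n)\big).$$

The gradient of $\log\det(YY^T+\gamma^2I)$ is $2G_\gamma(Y)$. Therefore

$$\frac d{d\lambda}\,\frac1m\mathbb E\log\det\big(Y_\ell^\lambda(Y_\ell^\lambda)^T+\gamma^2I\big)=\frac{\mathbb E\langle Z_\ell,G\rangle}{m\sqrt\lambda}-\frac{s_\ell\,\mathbb E\langle\Gamma,G\rangle}{m\sqrt{1-\lambda}}=\frac{o(1)}{\sqrt\lambda}.$$

Integrate over $[0,1]$. For every $\gamma>0$, the mean singular value distributions of $Y_\ell$ and of $M+s_\ell\Gamma$ then give the same integral to $\log(x^2+\gamma^2)$, up to $o(1)$.

These distributions have bounded second moments, and the integrals determine a distribution on $[0,\infty)$. So their limits agree along every subsequence on which both converge. By concentration of $\operatorname{tr}A_\gamma/m$, the empirical distributions converge in probability to the same limit. The functional $\Theta$ is continuous, as noted in Appendix A. Lemma 3.2 now proves the last assertion. ∎

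*Proof of Theorem 4.1.* **Step 1: contraction.** Let $\theta\in(0,1]$ be chosen below. Take $L$ from Lemma 3.1 with $K=(1+2/\varepsilon)^2$ and $\zeta=\theta p'$. Choose $N$ with $(1-p')^N\le\theta$. We show by induction that

$$v_\ell\le(1-p')v_{\ell-1}+\theta p'+o(1). \tag{B.9}$$

Since $v_0\le1$, we may assume $v_{\ell-1}\le1+o(1)$. Lemma B.1(a) and $|W_e|\le1/\varepsilon$ then give $\|Y_\ell\|_F^2\le Km$ with high probability. Expanding the square in (B.7) and using (B.8) at $\lambda=1$, we obtain

$$v_\ell=\bar c_\ell^{\,T}\,\mathbb EQ(Y_\ell)\,\bar c_\ell-2s_\ell^2+s_\ell^2+o(1)\le\Lambda\big(\mathbb EQ(Y_\ell),\mathbb Ed(Y_\ell)\big)-s_\ell^2+o(1).$$

By Lemma B.1(b) and (c),

$$Q(Y_\ell)-\mathbb EQ(Y_\ell)\prec n^{-1},\qquad d(Y_\ell)-\mathbb Ed(Y_\ell)\prec n^{-1}. \tag{B.10}$$

Lemmas 3.1 and B.3 therefore yield

$$v_\ell\le\frac{\delta}{1-\delta}s_\ell^2+\zeta+o(1)=\frac{\delta(1-p)}{p(1-\delta)}v_{\ell-1}+\zeta+o(1).$$

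The coefficient is at most $\delta/p\le1-p'$. This proves (B.9), and hence $v_N\le2\theta+o(1)$.

**Step 2: the spectral norm.** With high probability, every row and column of $E_N$ has squared norm at most $3\theta$, and every entry has magnitude at most $n^{-1/3}$. Let $W'_e=(p')^{-1}\mathbf 1_{\{e\in\Omega_2\}}-1$. This matrix is independent of $E_N$.

We use the following bound [1, Corollary 3.12 and Remark 3.13]. Suppose that a matrix has independent centered entries bounded by $b$, and that its row and column variance sums are at most $s^2$. Then its spectral norm exceeds $C_0s+x$ with probability at most $(m+n)e^{-x^2/(C_0b^2)}$, where $C_0$ is an absolute constant.

Choose $\theta$ so that $C_0\sqrt{3\theta/p'}\le\eta/8$. Then $\|W'\circ E_N\|_2\le\eta/4$ with high probability. Applying (4.2) to $M-E_N$ with exact data produces precisely $M+W'\circ E_N$.

**Step 3: the actual iterates.** The maps $Q$ and $d$ are $C/\sqrt n$-Lipschitz, and $\|G_\gamma\|_F\le C\sqrt n$. Hence $\mathcal D$ is $C$-Lipschitz on each ball $\|Y\|_F\le C'\sqrt n$. By (B.10),

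$$\|\mathcal D(Y_\ell)-(M-E_\ell)\|_F\prec n^{-1/2}.$$

Induction over the $N$ steps now shows that, with high probability,

$$\|X^0-M-W'\circ E_N\|_F\le C(\tau_0+n^{-1/3})$$

simultaneously for all perturbations of size at most $\tau_0\le1$. Choosing $\tau_0$ small completes the proof. ∎

## Appendix C. Proofs of Theorems 4.2, 4.3, 3.4 and Corollary 3.5

*Proof of Theorem 4.2.* We first show that the directions poorly observed by $\Omega_1$ are spread over many entries. We then use $\Omega_2$ to observe them. The quadratic equation below is that of the MANOVA law; see [17] for related limit theorems.

**Step 1: a resolvent equation.** Let $z=x+iy$, where $y=(\log n)^{-2}$ and $0\le x\le x_0$. The constant $x_0=x_0(\varepsilon)$ is chosen below. For a set $J$ of positions, define

$$\mathcal G^J=\mathcal P_T(\mathcal P_T\mathcal P_J\mathcal P_T-z)^{-1}\mathcal P_T .$$

It has norm at most $1/y$. In operator norm, it is $Cy^{-2}$-Lipschitz in $(U,V)$. For fixed $J$ and $e\ne f$, changing the sign of a suitable row of $U$ or $V$ changes the sign of $\mathcal G^J_{ef}$. Concentration in $(U,V)$ therefore gives $\mathcal G^J_{ef}\prec n^{-1/2}$, uniformly in $J$.

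Let $J=\Omega_1\setminus\{e\}$ and $g_e=\mathcal G^J_{ee}$. For $f\ne e$, the resolvent identity gives

$$\Delta_fg_e=\pm\,\mathcal G^J_{ef}\,\mathcal G^{J\triangle\{f\}}_{fe}.$$

Since $\sum_f|\mathcal G^J_{ef}|^2\le y^{-2}$, we get $\sum_f|\Delta_fg_e|^2\prec n^{-1}$. By (B.2), $g_e-g\prec n^{-1/2}$, where $g=\mathbb Eg_e$ does not depend on $e$.

Write $\mathcal G=\mathcal G^{\Omega_1}$. Then $\mathcal G_{ee}=g_e$ for $e\notin\Omega_1$, and the Sherman–Morrison formula gives $\mathcal G_{ee}=g_e/(1+g_e)$ for $e\in\Omega_1$. Also,

$$|1+g_e|^{-1}=|1-\mathcal G^{J\cup\{e\}}_{ee}|\le2/y.$$

Substitute these estimates into the identity

$$\sum_{e\in\Omega_1}\mathcal G_{ee}-z\sum_e\mathcal G_{ee}=\delta mn .$$

After multiplying by $(1+g)/(mn)$, we obtain

$$(1-p)z\,g^2-(p'-z)g+\delta=O(n^{-1/4}). \tag{C.1}$$

**Step 2: the small eigenvalues.** For $x_0$ sufficiently small, the quadratic on the left of (C.1) has a root $g_-(z)$ that is analytic on $|z|\le2x_0$. It is real for real $z$ and stays close to $g_-(0)=\delta/p'>0$. The other root is

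$$g_+(z)=\frac{p'-z}{(1-p)z}-g_-(z),$$

and $|g_+|\ge2$ if $x_0$ is small enough.

Since $\operatorname{Im}(1/z)<0$, both roots satisfy $\operatorname{Im}g_\pm\le Cy$. Both also satisfy $|1+g_\pm|\ge1$. By (C.1) and $|z|\ge y$, the number $g$ lies within $O(n^{-1/9})$ of one of them. Thus, with high probability,

$$\operatorname{Im}\mathcal G_{ee}(x+iy)\le Cy$$

for every $e$ and every $x$ in a grid of spacing $y$ in $[0,x_0]$.

Let $\Pi$ project onto the eigenvectors in $T$ of $\mathcal P_T\mathcal P_{\Omega_1}\mathcal P_T$ whose eigenvalues are at most $x_0$. Each such eigenvalue lies within $y$ of a grid point. Hence, summing over the grid,

$$\Pi_{ee}\le2y\sum_x\operatorname{Im}\mathcal G_{ee}(x+iy)\le Cy\qquad\text{for all }e. \tag{C.2}$$

**Step 3: the second sample.** Condition on $U,V,\Omega_1$. On the range of $\Pi$, the operator $\Pi\mathcal P_{\Omega_2}\Pi$ has mean $p'\mathcal I$. By (C.2), it is a sum of independent positive semidefinite terms of norm at most $Cy$.

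The matrix Chernoff inequality [24] says that its least eigenvalue is below $p'/2$ with probability at most $mn\,e^{-p'/(8Cy)}=o(1)$. Outside this event, every $H\in T$ satisfies

$$\|H-\Pi H\|_F\le x_0^{-1/2}\|\mathcal P_\Omega H\|_F,\qquad\|\Pi H\|_F\le\sqrt{2/p'}\,\big(\|\mathcal P_\Omega H\|_F+\|H-\Pi H\|_F\big).$$

These inequalities give (4.4). ∎

*Proof of Theorem 4.3.* Put $H^k=X^k-M$ and $\kappa=4/\alpha$, so that $\eta=\varepsilon/(32\kappa^2)$. Since $M\in\mathcal C$, we have $\|H^k\|_2\le2\eta$ and hence $\sigma_r(X^k)\ge\varepsilon/2$.

**Step 1: the subgradient.** Let $S_0=\sum_{i\le r}u_iv_i^T$ be formed from the SVD of $X^k$. Then $\|S_0\|_2=1$ and $\|S_0\|_F^2=r$, which gives

$$\langle UV^T-S_0,M\rangle\ge\varepsilon\big(r-\langle UV^T,S_0\rangle\big)=\tfrac\varepsilon2\|UV^T-S_0\|_F^2.$$

Von Neumann's trace inequality gives $\langle UV^T-S_0,X^k\rangle\le0$. Subtracting, we obtain $\|UV^T-S_0\|_F\le2\|H^k\|_F/\varepsilon$. Also,

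$$\|S(X^k)-S_0\|_F\le\frac{\big(\sum_{i>r}\sigma_i(X^k)^2\big)^{1/2}}{\sigma_r(X^k)}\le\frac{2\|H^k\|_F}\varepsilon .$$

Therefore $\|S(X^k)-UV^T\|_F\le4\|H^k\|_F/\varepsilon$.

**Step 2: one iteration.** Write $H=H^{k+1}$, and suppose that $\|H\|_F>2\kappa\tau$. By (4.4),

$$\|H\|_F\le\tfrac\kappa2\big(\|\mathcal P_\perp H\|_F+\|\mathcal P_\Omega H\|_F\big).$$

Since $\|\mathcal P_\Omega H\|_F\le2\tau$, it follows that $\|H\|_F\le\kappa\|\mathcal P_\perp H\|_F$. In particular, $\tau\le\frac12\|\mathcal P_\perp H\|_*$.

Compare $X^{k+1}$ with $M$ in (4.3), using

$$\|M+H\|_*\ge\|M\|_*+\langle UV^T,H\rangle+\|\mathcal P_\perp H\|_*.$$

This gives $\|\mathcal P_\perp H\|_*\le\langle S(X^k)-UV^T,H\rangle+\tau$. By Step 1,

$$\|\mathcal P_\perp H\|_*\le(8/\varepsilon)\|H^k\|_F\|H\|_F.$$

Now apply $\|\mathcal P_\perp H\|_F^2\le\|\mathcal P_\perp H\|_2\|\mathcal P_\perp H\|_*$ to obtain

$$\frac{\|H\|_F^2}{\kappa^2}\le\min\big(2\eta,\|H\|_F\big)\,\frac8\varepsilon\,\|H^k\|_F\|H\|_F .$$

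The two choices in the minimum give

$$\|H^{k+1}\|_F\le\tfrac12\|H^k\|_F\qquad\text{and}\qquad\|H^k\|_F\ge4\eta .$$

**Step 3: termination.** If $\|H^{k+1}\|_F>2\kappa\tau$, then Step 2 applies to every earlier iteration as well. Hence

$$4\eta\le\|H^k\|_F\le2^{-k}\|H^0\|_F\le2^{-k}\eta\sqrt n .$$

This is impossible when $k+1\ge\log_2n$. ∎

*Proof of Theorem 3.4.* Take $\alpha$ from Theorem 4.2 and put $\eta=\varepsilon\alpha^2/512$. Then take $L,N,\tau_0$ from Theorem 4.1. With high probability both conclusions hold, so that (4.4) is satisfied and $M\in\mathcal C$. Theorem 4.3 gives the result with $C_1=8/\alpha$. ∎

*Proof of Corollary 3.5.* (a) The law of $M$ is invariant under left and right orthogonal transformations. So $M$ has the law of $U\Sigma V^T$ with independent uniform frames and an independent random $\Sigma$.

The extreme singular values of a standard Gaussian $m\times r$ matrix lie between $\sqrt m-\sqrt r-x$ and $\sqrt m+\sqrt r+x$ with probability at least $1-2e^{-x^2/2}$ [9]. Since $\varepsilon n\le r\le(1-\varepsilon)m$, the nonzero singular values of $M$ lie in $[\varepsilon',1]$ with high probability, for some $\varepsilon'=\varepsilon'(\varepsilon)\in(0,\varepsilon]$. Condition on $\Sigma$ and apply Theorem 3.4 with $\varepsilon'$.

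(b) Fix $\Omega$ and any randomness of the decoder. The law of $M$ is absolutely continuous on the manifold of rank-$r$ matrices, whose dimension exceeds $|\Omega|$. On an open subset of full measure, $\mathcal P_\Omega$ has locally constant rank. There it is locally a coordinate projection with fibers of positive dimension. A decoder is correct at no more than one point of each fiber, so its success set is null by Fubini's theorem. ∎
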